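\documentclass[conference, letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks

\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\sfD}{\mathsf{D}}
\newcommand{\sfI}{\mathsf{I}}
\newcommand{\sfR}{\mathsf{R}}
\newcommand{\sfh}{\mathsf{h}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfN}{\mathbf{N}}
\newcommand{\bfV}{\mathbf{V}}
\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bfZ}{\mathbf{Z}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfv}{\mathbf{v}}
\newcommand{\bfx}{\mathbf{x}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfzero}{\mathbf{0}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Short Proof of the Single-Sphere Threshold for the Amplitude Constrained Vector Gaussian Wiretap Channel}
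\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns the $n$-dimensional Gaussian wiretap channel with white noises, a noisier eavesdropper, and an input confined to a ball. Favano, Barletta and Dytso found the radii for which the uniform input on the boundary sphere achieves the secrecy-capacity, assuming a sign-change property. Liu, Xu and Xu removed the assumption by using the Hadamard product over Bessel zeros, a comparison of Laplace kernels and, for $n=1$, the Jacobi triple product. We give an elementary proof of the unconditional theorem that needs none of these tools and is the same for all $n\ge 1$. The secrecy-density is an integral of an estimation error over the signal-to-noise ratio. Stein's identity shows that this error is convex in the squared norm of the input, because the Bessel ratio is increasing and concave. The latter fact is proved in a few lines.
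\end{abstract}

\section{Introduction}
In the vector Gaussian wiretap channel, an input $\bfX\in\bbR^n$ produces
\begin{equation}
\bfY_i=\bfX+\bfN_i,\qquad i\in\{1,2\},
\end{equation}
where $\bfN_i\sim\mathcal{N}(\bfzero,\sigma_i^2\bfI_n)$ and $\bfX,\bfN_1,\bfN_2$ are independent. The intended receiver sees $\bfY_1$ and the eavesdropper sees $\bfY_2$. If $\sigma_1<\sigma_2$ and the input must lie in the ball $\cB_0(\sfR)=\{\bfx:\|\bfx\|\le\sfR\}$, the secrecy-capacity is
\begin{align}
C_s(\sigma_1^2,\sigma_2^2,\sfR)&=\max_{\bfX\in\cB_0(\sfR)}J(P_\bfX), \label{eq:capacity}\\
J(P_\bfX)&=I(\bfX;\bfY_1)-I(\bfX;\bfY_2).
\end{align}
The main theorem of \cite{FBD} says for which $\sfR$ the uniform distribution on the boundary of the ball attains this maximum. Our aim is a short, self-contained and unconditional proof of that theorem.

\subsection{Notation}
Logarithms are natural and $\sfD(\cdot\|\cdot)$ is the relative entropy. The vector $\bfZ$ is standard Gaussian in $\bbR^n$ and independent of the input, and $\bfe$ is the first coordinate vector. We put $\gamma_i=1/\sigma_i^2$.

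Let $U$ be the first coordinate of a uniform point on the unit sphere of $\bbR^n$. With $\sfI_v$ the modified Bessel function of the first kind, we use the standard representations
\begin{align}
\Psi(r)&=\bbE\big[\rme^{rU}\big]=\Gamma\left(\tfrac n2\right)\left(\tfrac 2r\right)^{\frac n2-1}\sfI_{\frac n2-1}(r),\\
\sfh(r)&=\frac{\Psi'(r)}{\Psi(r)}=\frac{\sfI_{\frac n2}(r)}{\sfI_{\frac n2-1}(r)},\qquad r>0, \label{eq:h}
\end{align}
with $\Psi(0)=1$ and $\sfh(0)=0$. The ratio $\sfh$ is called $\sfh_{\frac n2}$ in \cite{FBD}. For $n=1$ it equals $\tanh$.

\subsection{Literature Review}
The wiretap channel goes back to Wyner \cite{Wyner}. Under an amplitude constraint, the optimal Gaussian wiretap input has finite support when $n=1$ \cite{OEU}, and lies on finitely many concentric spheres in general \cite{DEPPS}. Without an eavesdropper, the range of $\sfR$ in which one sphere suffices was found in \cite{DAPS}.

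Favano, Barletta and Dytso \cite[Theorem~1]{FBD} obtained the corresponding range for the wiretap channel; see also \cite{FBD2}. They compute the radial derivative of the secrecy-density and apply Karlin's variation-diminishing theorem. Their argument assumes that an auxiliary function $G$, built from $\sfh$, changes sign at most once on $(0,\infty)$.

The closest work to ours is that of Liu, Xu and Xu \cite[Theorem~2 and Corollary~1]{LXX}, who made the theorem unconditional by showing that the secrecy-density is convex in $\|\bfx\|^2$. They expand $\Psi$ as a Hadamard product over the zeros of a Bessel function. They then write the curvature contributed by each receiver as a Laplace transform, whose kernel contains a theta-type series over these zeros, and compare the two kernels. For $n=1$ the comparison needs a further monotonicity property, which comes from the Jacobi triple product. Their method also gives an explicit formula for the curvature and the sign-change property of $G$, neither of which we pursue.

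We follow \cite{LXX} in aiming at convexity in $\|\bfx\|^2$ and in using the Poisson mixture form of the noncentral chi-square law. Our contribution is a direct reason for the convexity. Both earlier proofs use the mismatched estimation formula \cite{Verdu} to identify the threshold. We observe that, after Stein's identity \cite{Stein} is applied, the same formula also displays the convexity. The two receivers then never have to be compared, and no Bessel zeros, transforms or case distinctions appear. The concavity of $\sfh$, which drives the argument, is classical \cite{Watson} and was used in \cite{DAPS}. We include a proof of it, and of the instance of the formula of \cite{Verdu} that we need.

\section{Assumptions and Motivations}

\subsection{Assumptions}
Throughout, $n\ge1$ and $0<\sigma_1<\sigma_2<\infty$, so that $\gamma_1>\gamma_2>0$. Nothing else is assumed. In particular, the function $G$ of \cite{FBD} plays no role.

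\subsection{Small Amplitude Regime}
For $\sfR>0$, let $\bfX_\sfR$ be uniform on $\{\bfx:\|\bfx\|=\sfR\}$. Following \cite{FBD}, the \emph{small amplitude regime} consists of the radii up to the largest $\sfR$ at which $\bfX_\sfR$ attains the maximum in \eqref{eq:capacity}.

\subsection{Connection to an Estimation Problem}
Suppose that a fixed vector $\bfx$ is observed in Gaussian noise and is estimated by the posterior mean designed for the prior $P_{\bfX_\sfR}$. In minimax estimation, it is known that the mean squared error over $\cB_0(\sfR)$ is largest at the center or on the boundary \cite{CS,Berry}. The secrecy-density is an integral of such errors over a range of noise levels. Having a maximum at an endpoint is not a property that survives integration, but convexity in $\|\bfx\|^2$ is. We therefore prove this convexity for one noise level at a time.

\section{Main Results}

\subsection{Characterizing the Small Amplitude Regime}
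The following is \cite[Theorem~1]{FBD}, with no sign-change assumption.

\begin{theorem}\label{thm:main}
Let $n\ge1$ and $0<\sigma_1<\sigma_2<\infty$. For $\sfR\ge0$ define
\begin{align}
f(\sfR)&=\int_{\sigma_1^2}^{\sigma_2^2}\bigg(\bbE\bigg[\sfh^2\bigg(\frac{\sfR\|\sqrt s\,\bfZ\|}{s}\bigg)\bigg]\notag\\
&\qquad+\bbE\bigg[\sfh^2\bigg(\frac{\sfR\|\sfR\bfe+\sqrt s\,\bfZ\|}{s}\bigg)\bigg]-1\bigg)\frac{\rmd s}{s^2}. \label{eq:f}
\end{align}
Then $f$ is continuous and strictly increasing, and it has a unique zero $\bar\sfR_n(\sigma_1^2,\sigma_2^2)>0$. For $\sfR>0$, the input $\bfX_\sfR$ achieves the secrecy-capacity if and only if $\sfR\le\bar\sfR_n(\sigma_1^2,\sigma_2^2)$.
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:proof}.
\end{IEEEproof}

\subsection{Capacity Expression in the Small Amplitude Regime}
The proof also returns the formula of \cite[Theorem~3]{FBD}.

\begin{theorem}\label{thm:capacity}
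In the setting of Theorem~\ref{thm:main}, for $0<\sfR\le\bar\sfR_n(\sigma_1^2,\sigma_2^2)$ the secrecy-capacity equals
\begin{equation}
\frac{\sfR^2}{2}\int_{\sigma_1^2}^{\sigma_2^2}\bigg(1-\bbE\bigg[\sfh^2\bigg(\frac{\sfR\|\sfR\bfe+\sqrt s\,\bfZ\|}{s}\bigg)\bigg]\bigg)\frac{\rmd s}{s^2}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:threshold}.
\end{IEEEproof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:capacity}}\label{sec:proof}
Fix $\sfR>0$. For $\bfv\in\bbR^n$ put
\begin{align}
\ell(\bfv)&=\log\bbE\big[\rme^{\bfv\cdot\bfX_\sfR}\big]=\log\Psi(\sfR\|\bfv\|),\\
\phi(\bfv)&=\nabla\ell(\bfv)=\sfR\,\sfh(\sfR\|\bfv\|)\frac{\bfv}{\|\bfv\|},\qquad\phi(\bfzero)=\bfzero. \label{eq:phi}
\end{align}
Jensen's inequality gives $\ell\ge0$. The function $\phi$ and its Jacobian are the mean and covariance of an exponential tilt of $P_{\bfX_\sfR}$, so both are bounded. Since $\|\bfX_\sfR\|=\sfR$, we have $\Delta\rme^{\ell}=\sfR^2\rme^{\ell}$, that is,
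\begin{equation}
\operatorname{div}\phi=\sfR^2-\|\phi\|^2. \label{eq:div}
\end{equation}

For $\gamma>0$, let $Q_\gamma$ be the law of $\bfX_\sfR+\bfZ/\sqrt\gamma$, and let $W_{\gamma,\bfx}=\mathcal N(\bfx,\gamma^{-1}\bfI_n)$. Expanding the square in the Gaussian density gives
\begin{equation}
\log\frac{\rmd W_{\gamma,\bfx}}{\rmd Q_\gamma}(\bfy)=\gamma\,\bfx\cdot\bfy+\frac\gamma2\big(\sfR^2-\|\bfx\|^2\big)-\ell(\gamma\bfy) \label{eq:lr}
\end{equation}
and $\bbE[\bfX_\sfR\mid\bfX_\sfR+\bfZ/\sqrt\gamma=\bfy]=\phi(\gamma\bfy)$. Writing $\bfV=\gamma\bfx+\sqrt\gamma\,\bfZ$, we obtain
\begin{equation}
d_\gamma(\bfx):=\sfD(W_{\gamma,\bfx}\|Q_\gamma)=\frac\gamma2\big(\|\bfx\|^2+\sfR^2\big)-\bbE[\ell(\bfV)]. \label{eq:d}
\end{equation}
The \emph{secrecy-density} of $\bfX_\sfR$ is
\begin{equation}
\Xi(\bfx)=d_{\gamma_1}(\bfx)-d_{\gamma_2}(\bfx).
\end{equation}
By rotational invariance it depends on $\bfx$ only through $\|\bfx\|$.

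\subsection{KKT Conditions}
We need two parts of the usual optimality conditions. The argument is standard; compare \cite[Lemma~1]{LXX}.

\begin{lemma}\label{lem:kkt}
We have $J(P_{\bfX_\sfR})=\Xi(\sfR\bfe)$. The input $\bfX_\sfR$ is optimal if $\Xi\le\Xi(\sfR\bfe)$ on $\cB_0(\sfR)$, and it is not optimal if $\Xi(\bfzero)>\Xi(\sfR\bfe)$.
\end{lemma}
\begin{proof}
For any input in $\cB_0(\sfR)$ we have $I(\bfX;\bfY_i)=\bbE[d_{\gamma_i}(\bfX)]-\sfD(P_{\bfY_i}\|Q_{\gamma_i})$, and all terms are finite by \eqref{eq:d}. Hence
\begin{equation}
J(P_\bfX)=\bbE[\Xi(\bfX)]-\sfD(P_{\bfY_1}\|Q_{\gamma_1})+\sfD(P_{\bfY_2}\|Q_{\gamma_2}). \label{eq:J}
\end{equation}
For $\bfX=\bfX_\sfR$ both divergences vanish, which proves the first claim. Adding independent Gaussian noise of variance $\sigma_2^2-\sigma_1^2$ maps $P_{\bfY_1}$ to $P_{\bfY_2}$ and $Q_{\gamma_1}$ to $Q_{\gamma_2}$. So data processing gives $J(P_\bfX)\le\bbE[\Xi(\bfX)]$, which proves the second claim.

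For the third, take $P_\bfX=(1-\epsilon)P_{\bfX_\sfR}+\epsilon\delta_{\bfzero}$. Then $\rmd P_{\bfY_1}/\rmd Q_{\gamma_1}=1+\epsilon(L-1)$, where $L=\rmd W_{\gamma_1,\bfzero}/\rmd Q_{\gamma_1}$, and $0\le L\le\rme^{\gamma_1\sfR^2/2}$ by \eqref{eq:lr}. Bounding the first divergence in \eqref{eq:J} by the chi-square divergence and dropping the second gives
\begin{equation}
J(P_\bfX)\ge\Xi(\sfR\bfe)+\epsilon\big(\Xi(\bfzero)-\Xi(\sfR\bfe)\big)-\epsilon^2\rme^{\gamma_1\sfR^2}.
\end{equation}
If $\Xi(\bfzero)>\Xi(\sfR\bfe)$, this exceeds $\Xi(\sfR\bfe)$ for small $\epsilon>0$.
\end{proof}

\subsection{Estimation Theoretic Representation}
The mean squared error of the posterior mean at the input $\bfx$ is
\begin{equation}
\rho_\gamma(\bfx)=\bbE\big[\|\bfx-\phi(\bfV)\|^2\big].
\end{equation}
One integration by parts gives both the formula of \cite{Verdu} and Stein's expression \cite{Stein} for this error.

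\begin{lemma}\label{lem:stein}
For all $\bfx\in\bbR^n$ and $\gamma>0$,
\begin{align}
\Xi(\bfx)&=\frac12\int_{\gamma_2}^{\gamma_1}\rho_t(\bfx)\,\rmd t, \label{eq:integral}\\
\rho_\gamma(\bfx)&=\|\bfx\|^2+2\sfR^2-\bbE\Big[\frac2\gamma\,\bfV\cdot\phi(\bfV)+\|\phi(\bfV)\|^2\Big]. \label{eq:sure}
\end{align}
\end{lemma}
\begin{proof}
Write $\phi$ for $\phi(\bfV)$. Gaussian integration by parts and \eqref{eq:div} give
\begin{equation}
\frac1{\sqrt\gamma}\,\bbE[\bfZ\cdot\phi]=\bbE[(\operatorname{div}\phi)(\bfV)]=\sfR^2-\bbE\big[\|\phi\|^2\big]. \label{eq:stein}
\end{equation}
Since $\phi$ is bounded, we may differentiate \eqref{eq:d} under the expectation. By \eqref{eq:stein},
\begin{align}
2\,\partial_\gamma d_\gamma(\bfx)&=\|\bfx\|^2+\sfR^2-\bbE\big[(2\bfx+\bfZ/\sqrt\gamma)\cdot\phi\big]\notag\\
&=\|\bfx\|^2-2\,\bbE[\bfx\cdot\phi]+\bbE\big[\|\phi\|^2\big]=\rho_\gamma(\bfx). \label{eq:expand}
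\end{align}
Integrating over $[\gamma_2,\gamma_1]$ proves \eqref{eq:integral}. To get \eqref{eq:sure}, substitute $\bfx=\bfV/\gamma-\bfZ/\sqrt\gamma$ in the term $\bbE[\bfx\cdot\phi]$ of \eqref{eq:expand} and use \eqref{eq:stein} again.
\end{proof}

\subsection{Convexity in the Squared Norm}
The point of \eqref{eq:sure} is that $\|\phi\|^2$ now has the same sign as the cross term, which it does not in \eqref{eq:expand}. The two terms are described by
\begin{equation}
A(q)=\sqrt q\,\sfh(\sqrt q),\qquad B(q)=\sfh^2(\sqrt q),\qquad q\ge0. \label{eq:AB}
\end{equation}
Both functions are increasing and concave, by Lemma~\ref{lem:bessel} in the Appendix.

\begin{theorem}\label{thm:convex}
For every $\gamma>0$, the error $\rho_\gamma(\bfx)$ is a convex function of $\|\bfx\|^2$. Consequently, so is $\Xi(\bfx)$.
\end{theorem}
\begin{proof}
By \eqref{eq:phi}, we have $\bfV\cdot\phi(\bfV)=A(\sfR^2\|\bfV\|^2)$ and $\|\phi(\bfV)\|^2=\sfR^2B(\sfR^2\|\bfV\|^2)$. Thus \eqref{eq:sure} reads
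\begin{equation}
\rho_\gamma(\bfx)=\|\bfx\|^2+2\sfR^2-\bbE\big[F\big(\|\sqrt\gamma\,\bfx+\bfZ\|^2\big)\big],
\end{equation}
where $F(q)=\frac2\gamma A(\gamma\sfR^2q)+\sfR^2B(\gamma\sfR^2q)$ is nonnegative, increasing and concave. By Lemma~\ref{lem:chi} in the Appendix, the expectation is concave in $\|\bfx\|^2$. The claim about $\Xi$ follows from \eqref{eq:integral}.
\end{proof}

\subsection{The Threshold}\label{sec:threshold}
It remains to compare the center of the ball with its boundary. For $c,u\ge0$ let
\begin{equation}
b(c,u)=\bbE\big[B\big(c\|\sqrt u\,\bfe+\bfZ\|^2\big)\big],
\end{equation}
so that $\bbE[\|\phi(\bfV)\|^2]=\sfR^2b(\gamma\sfR^2,\gamma\|\bfx\|^2)$. The change of variable $s=1/\gamma$ turns \eqref{eq:f} into
\begin{equation}
f(\sfR)=\int_{\gamma_2}^{\gamma_1}\big(b(\gamma\sfR^2,0)+b(\gamma\sfR^2,\gamma\sfR^2)-1\big)\,\rmd\gamma. \label{eq:fb}
\end{equation}
The errors at the two endpoints are
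\begin{align}
\rho_\gamma(\bfzero)&=\sfR^2\,b(\gamma\sfR^2,0), \label{eq:center}\\
\rho_\gamma(\sfR\bfe)&=\sfR^2-\sfR^2\,b(\gamma\sfR^2,\gamma\sfR^2). \label{eq:boundary}
\end{align}
Here \eqref{eq:center} is the definition of $\rho_\gamma$. For \eqref{eq:boundary}, rotational invariance gives $\rho_\gamma(\sfR\bfe)=\bbE[\rho_\gamma(\bfX_\sfR)]$. This is the minimum mean squared error of $\bfX_\sfR$, which equals $\sfR^2$ minus the second moment of the posterior mean. Combining \eqref{eq:integral} with \eqref{eq:fb}--\eqref{eq:boundary},
\begin{equation}
\Xi(\bfzero)-\Xi(\sfR\bfe)=\frac{\sfR^2}{2}f(\sfR).
\end{equation}
If $f(\sfR)\le0$, Theorem~\ref{thm:convex} gives $\Xi\le\max\{\Xi(\bfzero),\Xi(\sfR\bfe)\}=\Xi(\sfR\bfe)$ on $\cB_0(\sfR)$. If $f(\sfR)>0$, then $\Xi(\bfzero)>\Xi(\sfR\bfe)$. By Lemma~\ref{lem:kkt}, $\bfX_\sfR$ is therefore optimal if and only if $f(\sfR)\le0$.

Finally, $B$ increases strictly and continuously from $0$ to $1$ by Lemma~\ref{lem:bessel}. Hence $b$ is continuous, and $b(c,u)$ increases strictly from $0$ to $1$ as $c$ runs over $[0,\infty)$. It is nondecreasing in $u$ by Lemma~\ref{lem:chi}. So \eqref{eq:fb} and bounded convergence show that $f$ increases strictly and continuously from $f(0)=\gamma_2-\gamma_1<0$ to the limit $\gamma_1-\gamma_2>0$. It thus has a unique zero $\bar\sfR_n>0$, and $f(\sfR)\le0$ exactly when $\sfR\le\bar\sfR_n$. This proves Theorem~\ref{thm:main}.

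For $\sfR\le\bar\sfR_n$, the secrecy-capacity is $\Xi(\sfR\bfe)$ by Lemma~\ref{lem:kkt}. Inserting \eqref{eq:boundary} in \eqref{eq:integral} and setting $s=1/t$ proves Theorem~\ref{thm:capacity}.

\section{Conclusion}
We have given an elementary proof of the single-sphere threshold of \cite{FBD}, valid for every dimension and every pair $0<\sigma_1<\sigma_2<\infty$. At each noise level, the error of the posterior mean is convex in the squared norm of the input. Integration passes this convexity to the secrecy-density, so that optimality is decided by one comparison between the center and the boundary. The argument uses the constant norm of $\bfX_\sfR$ through \eqref{eq:div}, and it does not identify the optimal input above the threshold. Results in that range can be found in \cite{LXX}.

\appendix[Two Concavity Lemmas]

\begin{lemma}\label{lem:bessel}
The functions $A$ and $B$ in \eqref{eq:AB} are continuous, strictly increasing and concave on $[0,\infty)$. They vanish at $0$, and $B(q)\to1$ as $q\to\infty$.
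\end{lemma}
\begin{proof}
By \eqref{eq:h}, $\sfh(r)$ and $\sfh'(r)$ are the mean and variance of $U$ under the law tilted by $\rme^{rU}$. So $\sfh$ is smooth on $[0,\infty)$, $\sfh'>0$, and $0<\sfh\le1$ for $r>0$. In the variable $r=\sfR\|\bfv\|$, identity \eqref{eq:div} is the Riccati equation
\begin{equation}
r\sfh'+(n-1)\sfh=r(1-\sfh^2). \label{eq:riccati}
\end{equation}
Differentiating it twice gives
\begin{equation}
r\sfh'''+(n+1+2r\sfh)\sfh''=-4\sfh\sfh'-2r(\sfh')^2<0
\end{equation}
for $r>0$. Since $\Psi'=\sfh\Psi$, the left side times $r^n\Psi^2$ is the derivative of $r^{n+1}\Psi^2\sfh''$. This last function vanishes at $r=0$, so $\sfh''<0$ on $(0,\infty)$.

It follows that $\sfh'(r)$ and $\sfh(r)/r=\int_0^1\sfh'(\theta r)\,\rmd\theta$ are positive and decreasing. Hence, with $r=\sqrt q$, so are
\begin{equation}
A'(q)=\frac12\Big(\frac{\sfh(r)}{r}+\sfh'(r)\Big),\qquad B'(q)=\frac{\sfh(r)}{r}\,\sfh'(r).
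\end{equation}
Lastly, $r\sfh'\le\sfh\le1$, so \eqref{eq:riccati} gives $0\le1-\sfh^2\le n/r$, and $B(q)\to1$.
\end{proof}

\begin{lemma}\label{lem:chi}
If $F:[0,\infty)\to[0,\infty)$ is nondecreasing and concave, then so is $m(u)=\bbE\big[F\big(\|\sqrt u\,\bfe+\bfZ\|^2\big)\big]$, $u\ge0$.
\end{lemma}
\begin{proof}
The variable $\|\sqrt u\,\bfe+\bfZ\|^2$ is distributed as $\chi^2_{n+2K}$, where $K$ is Poisson with mean $u/2$. Thus $m(u)=\rme^{-u/2}\sum_{k\ge0}a_k(u/2)^k/k!$, where $a_k=\bbE[F(\chi^2_{n+2k})]$ grows at most linearly in $k$. Termwise differentiation gives
\begin{align}
m'(u)&=\tfrac12\,\bbE[a_{K+1}-a_K],\\
m''(u)&=\tfrac14\,\bbE[a_{K+2}-2a_{K+1}+a_K].
\end{align}
Let $S\sim\chi^2_{n+2k}$ and $T,T'\sim\chi^2_2$ be independent. The increments of $F$ are nonnegative and nonincreasing, so
\begin{equation}
0\le F(S+T'+T)-F(S+T')\le F(S+T)-F(S).
\end{equation}
Taking expectations gives $0\le a_{k+2}-a_{k+1}\le a_{k+1}-a_k$ for all $k\ge0$. Therefore $m'\ge0$ and $m''\le0$.
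\end{proof}

\end{document}
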